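# Global linearization and controllability of NLS on the whole line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The focusing cubic NLS on the whole line, with a control confined to a bounded interval, is shown to be globally approximately controllable in $H^1$ in any positive time. For the defocusing equation, the states reachable from a given state form a nowhere dense set, even if the time is unrestricted. Both results follow from an exact linearization. On either side of the control region, the Marchenko equation transforms the smooth, rapidly decreasing trajectories into those of the free Schrödinger equation, subject in the defocusing case to a convex state constraint. In the harmonic potential $x^2$, local exact controllability near any bound state, with $L^2$ controls, holds if $T>\pi/2$ and fails if $T<\pi/2$. The defocusing obstruction extends to every dimension $d$ and every power $p>1$ with $(d-2)p\le d$.

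## 1 Introduction

Distributed control of the cubic nonlinear Schrödinger equation (NLS) is well understood on bounded one-dimensional domains. Lange and Teismann [LT] proved exact controllability near the ground state of an interval, for large control times. Local results in any time are due to Rosier and Zhang [RZ1], and global results in large time to Laurent [La]. Niu and Xiang [NX] have recently shown that on the circle any two $L^2$ states can be connected in any time, whatever the sign of the nonlinearity.

Much less is known on unbounded domains, where the results we are aware of [RZ2, CRZ] are local in the data. The whole line with a harmonic potential, excited states, and higher dimensions are among the open problems of [LT, Section 4]. This paper studies the whole line with a *bounded* control region, and finds that the sign of the nonlinearity becomes decisive. The control system is

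$$iy_t=-y_{xx}+\nu^2x^2y-2\kappa|y|^2y+u(t,x)\qquad(x\in\mathbb R,\ t\in(0,T)),\tag{1a}$$

$$y(0,x)=y_0(x),\tag{1b}$$

where $u$ vanishes outside a fixed, nonempty, bounded open interval $\Omega'$. The equation is focusing if $\kappa=1$ and defocusing if $\kappa=-1$, and $\nu\in\{0,1\}$.

First let $\nu=0$. For $y_0\in H^1(\mathbb R)$ and $u\in C([0,T];H^1)$ there is a unique solution $y\in C([0,T];H^1)$. It depends continuously on $(y_0,u)$ and is bounded in terms of $T$ and their norms. If $y_0$ is in the Schwartz class $\mathcal S$ and $u$ is smooth with compact support, then $y\in C^\infty([0,T];\mathcal S)$. These facts are standard; see [Ca, HNT], whose arguments are unaffected by the source term. Let $\mathcal R_T(y_0)$ be the set of final states $y(T)$, and let $\mathcal R(y_0)=\bigcup_{T>0}\mathcal R_T(y_0)$. Our main result is the following.

**Theorem 1.** *Let $\nu=0$ and $y_0\in H^1(\mathbb R)$.*

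*(i) If $\kappa=1$, then $\mathcal R_T(y_0)$ is dense in $H^1(\mathbb R)$ for every $T>0$.*

*(ii) If $\kappa=-1$, then $\mathcal R(y_0)$ is nowhere dense, both in $H^1(\mathbb R)$ and in $L^2(\mathbb R)$.*

In (i) the states may be of any size and at any distance from $\Omega'$. Density cannot be improved to exact controllability, even near a solitary wave (Section 2.3). The linear equation is approximately controllable, so the obstruction in (ii) is a nonlinear effect. It is present even for $y_0=0$.

For $\nu=1$ the state space is $\Sigma=\{y\in H^1: xy\in L^2\}$. We say that $y_0$ *can be steered to $y_1$ in time $T$* if, for some $u\in C([0,T];L^2)$ vanishing outside $\Omega'$, problem (1) has a solution $y\in C([0,T];\Sigma)$ with $y(T)=y_1$. The next theorem answers the question of [LT] about the harmonic potential, for ground and excited states alike.

**Theorem 2.** *Let $\nu=1$ and $\kappa=\pm1$. Let $\phi\in\Sigma$ be a real solution of $-\phi''+x^2\phi+\mu\phi-2\kappa\phi^3=0$, where $\mu\in\mathbb R$.*

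*(i) If $T>\pi/2$, there is $\delta>0$ such that $y_0$ can be steered to $y_1$ in time $T$ whenever $\|y_0-\phi\|_\Sigma<\delta$ and $\|y_1-e^{i\mu T}\phi\|_\Sigma<\delta$.*

*(ii) If $T<\pi/2$, the states to which a given $y_0\in\Sigma$ can be steered in time $T$ form a meagre subset of $\Sigma$.*

In the energy topology the defocusing obstruction does not depend on integrability. Consider

$$iy_t=-\Delta y+\nu^2|x|^2y+|y|^{p-1}y\qquad(x\in\mathbb R^d,\ |x|>R_0),\tag{2}$$

with no condition at all for $|x|\le R_0$. Put $\mathcal E=H^1(\mathbb R^d)$ if $\nu=0$, and $\mathcal E=\Sigma(\mathbb R^d)$ if $\nu=1$.

**Theorem 3.** *Let $p>1$, $(d-2)p\le d$ and $y_0\in\mathcal E$. Let $\mathcal A_T$ be the set of final values of all $y\in C([0,T];\mathcal E)$ that satisfy (2) and $y(0)=y_0$. If $\nu=0$, then $\bigcup_{T>0}\mathcal A_T$ is nowhere dense in $\mathcal E$. If $\nu=1$ and $T<\pi/2$, then $\mathcal A_T$ is nowhere dense in $\mathcal E$.*

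Theorem 1 rests on the following observation. On either side of $\Omega'$, a controlled trajectory solves NLS on a half-line with *no boundary condition*. Boundary conditions are what makes inverse scattering difficult on a half-line [FIS]. Without them, the Marchenko equation is a global change of variables that makes the control system linear.

The sign enters as follows. For $k>0$, the linear wave $2ke^{-k(x-x_0)+ik^2t}$ becomes $ke^{ik^2t}/\cosh k(x-x_0)$ in the focusing case and $ke^{ik^2t}/\sinh k(x-x_0)$ in the defocusing case. Acting at a distance requires such waves with large amplitude. The focusing equation turns them into solitary waves, while the defocusing equation turns them into singularities.

Several tools are borrowed. The Marchenko formalism for NLS is due to Zakharov and Shabat [ZS], and its treatment by Hankel operators goes back to Pöppe [Po]; see also [DMS]. Zhang [Zh] used inverse scattering to prove unique continuation, and Lemma 6 is a classical statement of that type. A precedent for linearizing a controlled PDE is the use of the Hopf–Cole transformation for the Burgers equation [Co]. For the cubic heat equation on an interval, Lü and Wang [LW] have likewise found the non-dissipative sign to be the favourable one. The time $\pi/2$ appears in the observability of the linear harmonic oscillator from half-lines [HWW]. Theorem 2 uses the compactness–uniqueness argument of [BLR], and Theorem 3 uses a Morawetz-type identity [LS].

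Section 2 lists the properties of the linearizing map and derives Theorem 1 from them. Theorems 2 and 3 are proved in Sections 3 and 4, and Section 5 collects open problems. The properties of the map are verified in the Appendix.

## 2 Linearization and proof of Theorem 1

In this section $\nu=0$. We write $\langle f,g\rangle=\int f\bar g$, and $\|\cdot\|$ is the $L^2$ norm. Let $\mathcal S_+$ be the Schwartz class of $[0,\infty)$, and put
$$X=L^2\big((0,\infty),(1+x)\,dx\big),\qquad Y=\{G\in X: G'\in X\}.$$

### 2.1 The Marchenko map

For $F\in X$ and $x\ge0$, set $F^x(s)=F(x+s)$ and
$$(H_x\varphi)(s)=\int_0^\infty F(x+s+r)\,\overline{\varphi(r)}\,dr\qquad(\varphi\in L^2(0,\infty)).$$
The operator $H_x$ is antilinear and Hilbert–Schmidt, and $\|H_x\|\le\|H_0\|\le\|F\|_X$. For $\varphi,\psi\in\mathcal S_+$,
$$\langle H_x\varphi,\psi\rangle=\langle H_x\psi,\varphi\rangle=\langle F^x,\varphi*\psi\rangle.\tag{3}$$
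Hence $H_x^2$ is linear and nonnegative. Define the open convex set
$$\mathcal U=X\quad\text{if }\kappa=1,\qquad\mathcal U=\{F\in X:\|H_0\|<1\}\quad\text{if }\kappa=-1.$$
For $F\in\mathcal U$ the Marchenko equations
$$w+\kappa H_xv=F^x,\qquad v=H_xw\tag{4}$$
have the unique solution given by $w=(1+\kappa H_x^2)^{-1}F^x$. We define
$$\Phi(F)(x)=F(x)-\kappa\langle F^x,v\rangle.\tag{5}$$
For $F\in\mathcal S_+$ this is the value of $w$ at $s=0$. Throughout, we write
$$q=\Phi(F),\qquad m(x)=\int_x^\infty|q|^2.$$

**Theorem 4.** *The map $\Phi$ has the following properties.*

1. *It is a $C^\infty$ diffeomorphism (over $\mathbb R$) from $\mathcal U$ onto $X$. Both $\Phi$ and $\Phi^{-1}$ take smooth curves in $\mathcal S_+$ to smooth curves in $\mathcal S_+$.*

2. *A curve $F\in C^\infty([0,T];\mathcal S_+\cap\mathcal U)$ solves $iF_t=-F_{xx}$ for $x\ge0$ if and only if $q=\Phi(F)$ solves $iq_t=-q_{xx}-2\kappa|q|^2q$ for $x\ge0$.*

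3. *Let $\kappa=1$ and $F,G\in\mathcal S_+$, with $\|\Phi(F)\|\le M$ and $\|G\|_Y\le M$. Then*
$$\|\Phi(F+G)-\Phi(F)\|_{H^1}\le C(M)\|G\|_Y.$$

4. *Let $\kappa=1$ and $q,h\in\mathcal S_+$, with $\|q\|_{H^1}\le M$ and $h=0$ on $[R,\infty)$. Then $\Phi^{-1}(q+h)-\Phi^{-1}(q)$ vanishes on $[R,\infty)$, and its $H^2$ norm is at most $C(M,R,h)$.*

5. *Let $\kappa=-1$ and $F\in\mathcal S_+\cap\mathcal U$. Then $\|F^x\|^2\le m(x)$ and $|F(x)-q(x)|\le m(x)$.*

The proof is deferred to the Appendix. The constants in #3 and #4 involve no weighted norm of $F$ or $q$. This is what allows arbitrary $H^1$ data in Theorem 1.

A first consequence is a complete description of exact reachability in the Schwartz class.

**Corollary 5.** *Let $y_0,y_1\in\mathcal S$. Some $u\in C_c^\infty([0,T]\times\Omega')$ steers $y_0$ to $y_1$ if and only if, for each of the two signs, there are $c\in\Omega'$ and $F\in C^\infty([0,T];\mathcal S_+)$ with*
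$$iF_t=-F_{xx},\qquad F(0)=\Phi^{-1}\big(y_0(c\pm\cdot)\big),\qquad F(T)=\Phi^{-1}\big(y_1(c\pm\cdot)\big),$$
*and $F(t)\in\mathcal U$ for all $t$. The last condition is void if $\kappa=1$.*

*Proof.* For necessity, choose $c$ beyond the support of $u$ and use #1 and #2. For sufficiency, paste the two half-line solutions $\Phi(F)$ to $(1-t/T)y_0+(t/T)y_1$, using cut-offs that vary only inside $\Omega'$. Then define $u$ by (1a). $\square$

### 2.2 The linear equation

**Lemma 6.** *Let $T>0$. The restrictions to $[0,\infty)$ of the functions $e^{iT\partial_x^2}g$, with $g\in C_c^\infty(-\infty,0)$, are dense in $Y$.*

*Proof.* Let $\ell\in Y^*$ annihilate these functions, and regard $\ell$ as a tempered distribution supported in $[0,\infty)$. Then $\ell_1=e^{iT\partial_x^2}\ell$ is also supported in $[0,\infty)$.

The Laplace transforms $L$ and $L_1$ are holomorphic for $\operatorname{Re}k>0$ and are $O(|k|^N)$ for $\operatorname{Re}k\ge1$. Their distributional boundary values are the Fourier transforms, so $L_1(k)=e^{iTk^2}L(k)$. Thus
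$$|L(1+i\tau)|\le C|\tau|^Ne^{-2T|\tau|}\qquad(\tau\le-1).$$
A bounded holomorphic function $f\not\equiv0$ on a half-plane has a finite logarithmic integral $\int(1+\tau^2)^{-1}\log|f|\,d\tau$ along the boundary. Applied to $L(k)/k^N$ on $\operatorname{Re}k\ge1$, this forces $L=0$. Since $\mathcal S_+$ is dense in $Y$, we get $\ell=0$. $\square$

### 2.3 Proof of Theorem 1 (i)

We may assume that $[-\delta,\delta]\subset\Omega'$. Fix $y_1\in H^1$ and $\varepsilon>0$. Let $z$ be the uncontrolled solution with $z(0)=y_0$, and choose $h\in C_c^\infty(\mathbb R)$ with
$$\|z(T)+h-y_1\|_{H^1}<\varepsilon.$$
Let $z_n$ be uncontrolled Schwartz solutions converging to $z$ in $C([0,T];H^1)$.

**Step 1. The right half-line.** Restrict all functions to $x\ge0$. By #1 and #2, $F_n=\Phi^{-1}(z_n)$ solves the linear equation. Put
$$\Gamma_n=\Phi^{-1}(z_n(T)+h)-F_n(T).$$
By #4, the $\Gamma_n$ have a common compact support and are bounded in $H^2$. Along a subsequence, $\Gamma_n\to\Gamma$ in $Y$.

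Let $0<\eta<1$. Lemma 6 gives a solution $G\in C^\infty([0,T];\mathcal S_+)$ of the linear equation with $G(0)=0$ and $\|G(T)-\Gamma\|_Y<\eta$. Note that $G$ does not depend on $n$. Define
$$d_n^+=\Phi(F_n+G)-z_n.$$
Then $z_n+d_n^+$ solves NLS for $x\ge0$, and $d_n^+(0)=0$. By #3, the $d_n^+$ are bounded in $C([0,T];H^1)$. Moreover,
$$d_n^+(T)-h=\Phi\big(F_n(T)+G(T)\big)-\Phi\big(F_n(T)+\Gamma_n\big).$$
A second use of #3 gives $\|d_n^+(T)-h\|_{H^1(0,\infty)}\le C\eta$ for large $n$, with $C$ independent of $n$ and $\eta$. By reflection, and along a further subsequence, we obtain functions $d_n^-$ with the same properties for $x\le0$.

**Step 2. Pasting.** Take a smooth partition of unity $\chi_-+\chi_0+\chi_+=1$, where $\chi_\pm$ is supported in $\{\pm x>0\}$ and equals 1 for $\pm x\ge\delta$. Put
$$\tilde y_n=z_n+\chi_+d_n^++\chi_-d_n^-+\tfrac tT\chi_0h.$$
This function solves the uncontrolled equation for $|x|\ge\delta$. It therefore solves (1a) with a smooth control $u_n$ supported in $[-\delta,\delta]$. The $\tilde y_n$ are bounded in $C([0,T];H^1)$, and
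$$\tilde y_n(0)=z_n(0),\qquad\|\tilde y_n(T)-z_n(T)-h\|_{H^1}\le C\eta.$$
Fix $\eta$ so that $C\eta<\varepsilon$.

**Step 3. The initial state.** Let $y_n$ be the solution with control $u_n$ and initial value $y_0$. The control cancels in the equation for $r_n=y_n-\tilde y_n$. Since $H^1$ is an algebra,
$$\|r_n(t)\|_{H^1}\le\|y_0-z_n(0)\|_{H^1}+C\int_0^t\big(1+\|r_n\|_{H^1}^2\big)\|r_n\|_{H^1}\,ds,$$
with $C$ independent of $n$. Hence $r_n\to0$ in $C([0,T];H^1)$, and $\|y_n(T)-y_1\|_{H^1}<3\varepsilon$ for large $n$. $\square$

**Remark.** The set $\mathcal R(y_0)$ is always meagre. Indeed, suppose that $T$ and $\sup_t\|u(t)\|_{H^1}$ are at most $n$. Then $y$ is bounded in $H^1$, and local conservation of mass gives
$$\int_{|x|>2R}|y(T)|^2\le\int_{|x|>R}|y_0|^2+C_n/R$$
for large $R$. These final states therefore lie in a compact subset of $L^2$, and such a set contains no ball of $H^1(\mathbb R)$.

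### 2.4 Proof of Theorem 1 (ii)

We show that a reachable state cannot contain a distant wave packet moving towards $\Omega'$. We may assume that $\Omega'\subset(-\infty,-1)$. Fix $\psi\in\mathcal S$ with $\|\psi\|=1$ and $\hat\psi\in C_c^\infty(-2,-1)$, and put $\psi_R=\psi(\cdot-R)$. We claim that every $y_1\in\mathcal R(y_0)$ satisfies
$$|\langle y_1,\psi_R\rangle|\le\|y_0\|_{L^2(R/2,\infty)}+C\|y_1\|^2_{L^2(R/2,\infty)}+\frac CR\big(1+\|y_0\|+\|y_1\|^2\big)\tag{6}$$
for all $R\ge4$, where $C$ depends only on $\psi$.

*Proof of (6).* By continuous dependence we may take $y_0\in\mathcal S$, and $u$ smooth with compact support in $\{x<0\}$. Then $F=\Phi^{-1}(y|_{x\ge0})$ solves the linear equation and stays in $\mathcal U$.

Let $\Psi(t)=e^{i(t-T)\partial_x^2}\psi_R$. The phase in its Fourier integral has $k$-derivative $x-R+2k(T-t)$. Integration by parts gives
$$|\partial_x^j\Psi(t,x)|\le C(R-x+T-t)^{-2}\qquad(x\le R/2,\ t\le T,\ j\le2).\tag{7}$$
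Let $\zeta$ be smooth and increasing, with $\zeta=0$ for $x\le1$ and $\zeta=1$ for $x\ge2$. Then
$$\frac d{dt}\langle F,\zeta\Psi\rangle=i\langle F,g\rangle,\qquad g=2\zeta'\Psi_x+\zeta''\Psi.$$
On $[0,\infty)$ we have $g=e^{-s}*(g+g_x)$. By (3) and the constraint $\|H_0\|<1$,
$$|\langle F,g\rangle|\le\|g+g_x\|\le C(R+T-t)^{-2}.$$
This bound does not involve the control. Integrating in time,
$$|\langle F(T),\zeta\psi_R\rangle|\le|\langle F(0),\zeta\Psi(0)\rangle|+C/R.$$
By #5 and (7),
$$|\langle F(0),\zeta\Psi(0)\rangle|\le\|y_0\|_{L^2(R/2,\infty)}+C\|y_0\|/R,$$
$$|\langle F(T)-y_1,\zeta\psi_R\rangle|\le\|\psi\|_{L^1}\|y_1\|^2_{L^2(R/2,\infty)}+C\|y_1\|^2/R.$$
Since $\|(1-\zeta)\psi_R\|\le C/R$, this proves (6).

Inequality (6) persists on the $L^2$ closure of $\mathcal R(y_0)$. Let $f\in L^2$ and $0<\delta<1/C$. If $f+\delta\psi_R$ belonged to that closure for arbitrarily large $R$, then (6) would give $\delta\le C\delta^2$, which is false. The $H^1$ norm of $\delta\psi_R$ is $\delta\|\psi\|_{H^1}$, so both assertions of (ii) follow. $\square$

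## 3 The harmonic potential: proof of Theorem 2

### 3.1 Linearization around the bound state

Let $\mathcal H=-\partial_x^2+x^2+\mu$ and $U(t)=e^{-it\mathcal H}$. Write $y=e^{i\mu t}(\phi+z)$ and absorb the phase factor into $u$. The linearization at $z=0$ is
$$iz_t=(\mathcal H+P)z+u,\qquad z(0)=0,\qquad Pz=-2\kappa\phi^2(2z+\bar z).\tag{8}$$
The real-linear operator $P$ is bounded on $\Sigma$, $L^2$ and $\Sigma^*$.

Fix a compact interval $K\subset\Omega'$ with nonempty interior. Let $\mathcal V_T$ consist of those $u\in C([0,T];L^2)$, supported in $K$, for which $\int_0^tU(t-s)u(s)\,ds$ belongs to $C([0,T];\Sigma)$. With the graph norm, $\mathcal V_T$ is a Banach space.

Since $\Sigma$ is an algebra, the implicit function theorem applies to Duhamel's formula. It shows that the nonlinear map $(z(0),u)\mapsto(z(0),z(T))$ is $C^1$ near the origin of $\Sigma\times\mathcal V_T$. Let $E_T$ be the space of final states of (8) with $u\in\mathcal V_T$. A $C^1$ map with surjective derivative is locally onto, so (i) will follow from $E_T=\Sigma$.

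### 3.2 Exact controllability of the linearized equation

**Step 1. If $T>\pi/2$, then $E_T$ is closed and has finite codimension.**

Each nonzero classical orbit $x(t)=x\cos2t+\xi\sin2t$ takes both signs in $(0,T)$. Hence the phase plane is covered by finitely many cones $\Gamma_j$, with intervals $I_j^\pm\subset(0,T)$, such that
$$\pm x(t)\le-c\,|(x,\xi)|\qquad(t\in I_j^\pm,\ (x,\xi)\in\Gamma_j).$$
Choose a smooth partition $1=a_0+\sum_{j\ge1}a_j$. Here $a_0$ has compact support, and $a_j$ is supported in $\Gamma_j$ and homogeneous of degree 0 at infinity. Let $a_j^w$ denote the Weyl quantizations.

Let $\theta_j^\pm(t)$ rise smoothly from 0 to 1 within $I_j^\pm$. Let $\zeta^+(x)$ rise smoothly from 0 to 1 within $K$, and put $\zeta^-=1-\zeta^+$. For $\psi\in\Sigma$ define
$$\tilde z(t)=\sum_{j\ge1,\,\pm}\theta_j^\pm(t)\,\zeta^\pm\,U(t)a_j^w\psi.$$
Then $\tilde z(0)=0$ and $\tilde z(T)=U(T)(1-a_0^w)\psi$. Moreover $i\tilde z_t=(\mathcal H+P)\tilde z+u+g$, where
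$$u=\sum\theta_j^\pm\,[\partial_x^2,\zeta^\pm]\,U(t)a_j^w\psi,\qquad g=i\sum\dot\theta_j^\pm\,\zeta^\pm U(t)a_j^w\psi-P\tilde z.$$
Since $\tilde z$ and $g$ lie in $C([0,T];\Sigma)$, we have $u\in\mathcal V_T$. We claim that $\psi\mapsto g$ is compact from $\Sigma$ to $L^1(0,T;\Sigma)$.

Egorov's theorem is exact for the harmonic oscillator. Thus $U(t)a_j^w=b^wU(t)$, where $b$ is a rotation of $a_j$. For $t\in I_j^\pm$, the symbol $b$ is supported in $\{\pm x\le-c|(x,\xi)|\}$. The kernel of $\zeta^\pm b^w$ is
$$\frac{\zeta^\pm(x)}{2\pi}\int e^{i(x-x')\xi}\,b\Big(\frac{x+x'}2,\xi\Big)\,d\xi.$$
On the support of the integrand, $1+|x-x'|\ge c'(|x|+|x'|+|\xi|)$. Integration by parts in $\xi$ shows that the kernel is Schwartz, uniformly in $t$. This settles the first term of $g$.

For the term $P\tilde z$, approximate $\phi^2$ in $\Sigma$ by test functions. Note also that $\partial_xU(t)\psi$ is $U(t)$ applied to a linear combination of $\psi'$ and $x\psi$. By periodicity, it then suffices to show that $\psi\mapsto\chi U(\cdot)\psi$ is compact from $L^2$ to $L^2((0,\pi)\times\mathbb R)$ for $\chi\in C_c^\infty$. In terms of the Hermite functions $h_n$,
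$$\int_0^\pi\|\chi U(t)\psi\|^2dt=\pi\sum_n|\langle\psi,h_n\rangle|^2\|\chi h_n\|^2.$$
Since $\|h_n\|_\infty\to0$, the claim follows.

The solution of (8) with the control $u$ thus satisfies $z(T)=U(T)\psi+\mathcal C\psi$, with $\mathcal C$ compact. So $E_T$ contains the range of a Fredholm operator, which completes Step 1.

**Step 2. $E_T$ is dense.**

Let $S(t)$ be the real-linear group generated by $-i(\mathcal H+P)$. Put
$$N_\tau=\{\ell\in\Sigma^*:\ S(s)^*\ell=0\text{ in the interior of }K\text{ for }0\le s\le\tau\}.$$
Testing with smooth controls gives $E_T^\perp\subset N_T$.

Conversely, let $\ell\in N_\tau$ and $\tau'<\tau$. For small $\varepsilon$, the average $\varepsilon^{-1}\int_0^\varepsilon S(s)^*\ell\,ds$ lies in $N_{\tau'}$. It also lies in the domain of the generator, which is $\Sigma$. By Duhamel's formula in $L^2$, it annihilates $E_{\tau'}$. Letting $\varepsilon\to0$ gives $N_\tau\subset E_{\tau'}^\perp$.

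By Step 1, $N_\tau$ is therefore finite-dimensional for $\tau>\pi/2$. These spaces decrease with $\tau$, so $N_{\tau_1}=N_{\tau_2}$ for some $\pi/2<\tau_1<\tau_2\le T$. This common space is invariant under $S(s)^*$ for $0\le s\le\tau_2-\tau_1$. If it were nontrivial, its complexification would contain an eigenvector of the generator. Such an eigenvector solves a linear second-order system of ordinary differential equations with continuous coefficients. It vanishes on $K$, hence everywhere, a contradiction. So $N_T=\{0\}$, and (i) is proved. $\square$

### 3.3 Times shorter than $\pi/2$

Let $T<\pi/2$. Let $\Psi_R$ be the coherent-state solution of $i\Psi_t=-\Psi_{xx}+x^2\Psi$ with
$$|\Psi_R(t,x)|=\pi^{-1/4}\exp\big(-\tfrac12(x-R\cos(2t-T))^2\big).$$
For $0\le t\le T$ its centre stays in $[R\cos T,\infty)$, and $\|\Psi_R(t)\|_\Sigma\le CR$ for $R\ge1$.

Consider the trajectories from $y_0$ with $\|y(t)\|_\Sigma+\|u(t)\|\le n$ for all $t$. For $x>0$ they satisfy $\|y\|_{L^2(x,\infty)}\le C_n/x$ and $|y(t,x)|^2\le C_n/x$. Consequently
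$$\Big|\frac d{dt}\langle y,\Psi_R\rangle\Big|\le C_nR^{-2}.$$
For fixed $f\in\Sigma$ and fixed $t$, we have $R\langle f,\Psi_R(t)\rangle\to0$ as $R\to\infty$. Hence $R\langle y(T),\Psi_R(T)\rangle\to0$ uniformly over these trajectories.

For any $f\in\Sigma$ and $\delta>0$, the state $f+\delta R^{-1}\Psi_R(T)$ therefore lies outside the closure of their final values when $R$ is large. These final values form a nowhere dense set, and the union over $n$ is meagre. $\square$

## 4 Proof of Theorem 3

Let $\rho=|y|^2$, $j=2\operatorname{Im}(\bar y\nabla y)$ and $\lambda=(p+1)/(p-1)$. The assumption on $p$ gives $2\lambda>d$ and $|y|^p\in C([0,T];L^2)$. The second fact justifies, by mollification in $x$, the local conservation laws for $|x|>R_0$:
$$\rho_t=-\operatorname{div}j,\qquad j_t=-4\operatorname{div}\operatorname{Re}(\nabla y\otimes\nabla\bar y)+\nabla\Delta\rho-\tfrac2\lambda\nabla|y|^{p+1}-4\nu^2x\rho.$$

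**Step 1. The weight.** Let $A(z)=\int_0^{|z|}\theta(s)\,ds$, where $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. On $[1,2]$ take $\theta'(s)=c\,((s-1)(2-s))^N$, with $N\ge2\lambda+3$. Then $A$ is convex, and both $\nabla A$ and $B=A-z\cdot\nabla A$ are bounded. Moreover
$$\int_{\Delta A>0}|\Delta^2A|^\lambda(\Delta A)^{1-\lambda}\,dz<\infty.\tag{9}$$
Indeed, the integrand is locally bounded by the choice of $N$, and it is $O(|z|^{-2\lambda-1})$ at infinity.

**Step 2. A differential inequality.** Let $\ell(t)\ge R>R_0$ solve $\ell''+4\nu^2\ell=0$. Put $z=x/\ell$, $a=\ell A(z)$, and
$$J(t)=\int\big(\ell'B(z)\rho+\nabla A(z)\cdot j\big)\,dx.$$
If $\nu=1$, then $J=I'$, where $I=\int a\rho\,dx$. If $\nu=0$, the term $\nu^2I$ below is to be read as zero. With $\Xi=-2i\nabla y-\ell'zy$, the conservation laws give
$$J'+4\nu^2I=\frac1\ell\int A''(z)(\Xi,\bar\Xi)\,dx+\int\Big(\frac2\lambda\,\Delta a\,|y|^{p+1}-\rho\,\Delta^2a\Big)dx.$$
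The first integral is nonnegative. Young's inequality bounds the second integrand from below by $-C|\Delta^2a|^\lambda(\Delta a)^{1-\lambda}$. By (9) and scaling,
$$J'+4\nu^2I\ge-C\ell^{\,d-1-2\lambda},\tag{10}$$
where $C$ does not depend on $y$.

**Step 3. Integration in time.** If $\nu=0$, take $\ell=R+T-t$. Then (10) gives $J(T)\ge J(0)-CR^{d-2\lambda}$. We have $J(T)=Q_R(y(T))$, where
$$Q_R(y)=\int\big(\nabla A(x/R)\cdot j-B(x/R)\rho\big)\,dx.$$

If $\nu=1$ and $T<\pi/2$, take $\ell=R\cos(2t-T)/\cos T$ and
$$W=\ell J-\ell'I=\int\nabla A(z)\cdot(\ell j-\ell'x\rho)\,dx.$$
Then (10) gives $W'\ge-CR^{d-2\lambda}$. We have $W(T)=Q_R(y(T))$, where now
$$Q_R(y)=R\int\nabla A(x/R)\cdot(j+2x\rho\tan T)\,dx.$$

In both cases $Q_R$ is a quadratic form, bounded uniformly in $R$ by the squared $\mathcal E$ norm over $\{|x|>R\}$. The same is true of $J(0)$ and $W(0)$ respectively. Thus
$$Q_R(y(T))\ge-\varepsilon_R,\qquad\varepsilon_R\to0\quad(R\to\infty).\tag{11}$$
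Here $\varepsilon_R$ is the same for all trajectories from $y_0$. If $\nu=0$, it is also independent of $T$.

**Step 4. Conclusion.** Take a real $\psi\in C_c^\infty$ with $\|\psi\|=1$, and put
$$\psi_R=R^{-\nu}e^{-ikR^\nu x_1}\psi(x-3Re_1).$$
These functions are bounded in $\mathcal E$. As $R\to\infty$, $Q_R(\psi_R)$ tends to $-2k-B(3e_1)$ if $\nu=0$, and to $-2k+6\tan T$ if $\nu=1$. Choose $k$ so that the limit is $-1$.

Then $Q_R(f+\delta\psi_R)\to-\delta^2$ for all $f\in\mathcal E$ and $\delta>0$. By (11), $f+\delta\psi_R$ lies outside the closure of the set in question when $R$ is large. $\square$

## 5 Concluding remarks

The following questions remain open.

- Theorem 1 (i) relies on integrability. We do not know whether it holds for other focusing nonlinearities, in higher dimensions, or with a potential.
- Theorem 2 (i) is local, and the case $T=\pi/2$ is not decided. Is $\pi/2$ also the minimal time for exact controllability between large states?
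- Outside the integrable case, we have proved the defocusing obstruction only in the energy topology. Does it persist in $L^2$?
- Lemma 6 is qualitative, so Theorem 1 (i) gives no bound on the cost of a prescribed accuracy.

# Appendix

## A Identities for the Marchenko equations

Let $F\in\mathcal S_+\cap\mathcal U$, and write $H=H_x$ and $D=\partial_s$. The operator $(1+\kappa H^2)^{-1}$ is smooth in $x$ with bounded derivatives. Hence (4) shows that $w$ and $v$ are Schwartz functions of $(x,s)\in[0,\infty)^2$. The $x$-derivative of $H$ is $DH$, and integration by parts gives
$$DH\varphi=-\overline{\varphi(0)}\,F^x-HD\varphi.\tag{12}$$

**Lemma 7.**

*(i) $\partial_xw=Dw+\kappa qv$ and $\partial_xv=-\bar qw$.*

*(ii) $m(x)=v(x,0)=\langle F^x,w\rangle=\|w\|^2+\kappa\|v\|^2$.*

*(iii) If $\kappa=-1$, then $1-\|H_0\|^2\ge\exp(-\|q\|_X^2)$.*

*(iv) $d\Phi(F)(iF'')=i(q''+2\kappa|q|^2q)$.*

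*Proof.* (i) Let $Z=(\partial_x-D)w$. By (4) and (12), $Z=-\kappa H\partial_xv$ and $\partial_xv=HZ-\bar qF^x$. Thus $(1+\kappa H^2)\partial_xv=-\bar qF^x$. This gives $\partial_xv=-\bar qw$, and then $Z=\kappa qv$.

(ii) By (i), $\partial_xv(x,0)=-|q|^2$, so $v(x,0)=m(x)$. The other two equalities follow from (3) and (4).

(iii) The kernel of $H^2$ is $\int_0^\infty F(x+s+r)\overline{F(x+r+s')}\,dr$. Its $x$-derivative is $-F^x(s)\overline{F^x(s')}$. Hence
$$\partial_x\log\det(1-H^2)=\langle w,F^x\rangle=m.$$
It follows that
$$1-\|H_0\|^2\ge\det(1-H_0^2)=\exp\Big(-\int_0^\infty x|q|^2dx\Big).$$

(iv) A dot denotes the derivative in the direction $\dot F=iF''$, so that $\dot H=iD^2H$. Now put $Z=\dot w-iD^2w$ and $w_1=Dw(x,0)$. Differentiating (4) and using (12) twice, we find
$$Z=-\kappa H\dot v,\qquad\dot v=HZ+i\big(\bar w_1F^x-\bar q\,DF^x\big).$$
Applying $D$ to (4), and using (12) and (ii), gives
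$$DF^x=(1+\kappa H^2)Dw-\kappa mF^x+\kappa qHF^x.$$
By (i), $q'=w_1+\kappa qm$. Eliminating $Z$ and inverting $1+\kappa H^2$, we obtain
$$\dot v=i\big(\overline{q'}\,w-\bar q\,Dw-\kappa|q|^2v\big).$$
Since $HDw=-Dv-\bar qF^x$ and $\kappa Hv=F^x-w$, it follows that
$$Z=i\kappa\big(q'v+qDv+|q|^2w\big).$$
On the other hand, (i) gives $\partial_x^2w=D^2w+\kappa(q'v+qDv-|q|^2w)$. Therefore $\dot w=i(\partial_x^2w+2\kappa|q|^2w)$. Setting $s=0$ proves (iv). $\square$

## B Verification of the properties listed in Section 2.1

### B.1 Property 1

**Step 1. Smoothness.** We have $\Phi(F)(x)=F(x)-\kappa\langle F^x,T_xF^x\rangle$, where $T_x=H_x(1+\kappa H_x^2)^{-1}$. The family $(T_x)$ depends smoothly on $F\in\mathcal U$ in the norm $\sup_x\|T_x\|$. Moreover,
$$\int_0^\infty(1+x)\|F_1^x\|^2\|F_2^x\|^2dx\le\|F_1\|_X^2\|F_2\|_X^2.$$
Hence $\Phi:\mathcal U\to X$ is smooth. By density, Lemma 7 (iii) and the identity $m=\|w\|^2+\kappa\|v\|^2$ hold on all of $\mathcal U$. For both signs they imply
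$$e(x):=\|w\|^2+\|v\|^2\le Cm(x).$$
Here and in Step 2, $C$ depends only on a bound for $\|q\|_X$.

**Step 2. The derivative.** Let $H^G$ be the operator $H_x$ built from $G\in X$. Differentiating (4) in the direction $G$ gives
$$(1+\kappa H^2)\dot v=H^Gw+H(G^x-\kappa H^Gv).$$
Since $\langle F^x,\dot v\rangle=\langle w,(1+\kappa H^2)\dot v\rangle$, formulas (3) and (5) yield $d\Phi(F)=1+\mathcal K$, where
$$\mathcal KG(x)=-2\kappa\langle G^x,v\rangle+\langle H^Gv,v\rangle-\kappa\langle w,H^Gw\rangle.\tag{13}$$
Let $E(x)=\int_x^\infty(1+r)|G(r)|^2dr$. Then $(1+x)\|G^x\|^2\le E$ and $\|H^G\|^2\le E$. Also $(1+x)m\le\|q\|_X^2$. Consequently
$$(1+x)|\mathcal KG(x)|^2\le\big(8e+2(1+x)e^2\big)E\le Cm(x)E(x).\tag{14}$$
This is a Volterra inequality, and $\int m\le\|q\|_X^2$. Iteration gives
$$\|\mathcal K^n\|^2\le(C\|q\|_X^2)^n/n!\,.$$
So $d\Phi(F)$ is invertible, and its inverse is bounded in terms of $\|q\|_X$ alone. By (14), the inverse preserves the property of vanishing on $[R,\infty)$.

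**Step 3. Bijectivity.** Since $\mathcal U$ is convex,
$$\Phi(F_1)-\Phi(F_0)=(1+\tilde{\mathcal K})(F_1-F_0),$$
where $\tilde{\mathcal K}$ is the average of $\mathcal K$ along the segment from $F_0$ to $F_1$. This average satisfies an inequality of the form (14). Thus $\Phi$ is injective.

Given $q\in X$, solve $\Phi(F_\sigma)=\sigma q$ by the inverse function theorem, starting from $F_0=0$. By Step 2, $\partial_\sigma F_\sigma$ stays bounded for $\sigma\le1$. So $F_\sigma$ has a limit at the end of any interval of existence within $[0,1]$. By Lemma 7 (iii), that limit lies in $\mathcal U$. The path therefore continues to $\sigma=1$, and $\Phi$ is onto.

**Step 4. The Schwartz class.** For $a\ge0$, the shift $F\mapsto F^a$ preserves $\mathcal U$ and commutes with $\Phi$, hence also with $\Phi^{-1}$. Let $q(t)$ be a smooth curve in $\mathcal S_+$ over a compact interval, and let $F=\Phi^{-1}(q)$. Then $F(t)^a=\Phi^{-1}(q(t)^a)$ is a smooth $X$-valued function of $(t,a)$. All derivatives $\partial_t^j\partial_x^kF$ are thus bounded in $X$, and hence bounded pointwise.

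Put $n(x)=\|F^x\|^2$. By (5), $|F-q|\le Cn$, uniformly in $t$. Therefore
$$n(x)\le2m(x)+2C^2n(x)\int_x^\infty n.$$
The last integral tends to zero uniformly in $t$, so $n\le4m$ for large $x$. Thus $F$ decreases rapidly, and by interpolation so do all its derivatives. The argument for $\Phi$ is the same, using $|q|\le|F|+Cn$. $\square$

### B.2 Properties 2 and 5

By Lemma 7 (iv),
$$q_t-i(q_{xx}+2\kappa|q|^2q)=d\Phi(F)(F_t-iF_{xx}).$$
Since $d\Phi(F)$ is invertible, #2 follows.

For #5, let $g=(1-H^2)^{-1/2}F^x$. By Lemma 7 (ii), $m=\|g\|^2\ge\|F^x\|^2$. Moreover,
$$|F(x)-q(x)|=|\langle F^x,v\rangle|=|\langle g,Hg\rangle|\le m(x).\qquad\square$$

### B.3 Properties 3 and 4

Let $\kappa=1$ and $F,G\in\mathcal S_+$. Let a hat denote the transform $\int_0^\infty e^{-iks}(\cdot)\,ds$, for real $k$. Lemma 7 (i) becomes
$$\partial_x\hat w=ik\hat w-q(1-\hat v),\qquad\partial_x(1-\hat v)=\bar q\,\hat w.$$
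So $|\hat w|^2+|1-\hat v|^2$ is independent of $x$. Letting $x\to\infty$ shows that it equals 1.

With convolutions in $s$, define
$$\alpha=v*v-2v,\qquad\beta=w*w,\qquad\gamma=w-v*w.$$
Then $|\hat\alpha|\le2|\hat v|$ and $|\hat\beta|,|\hat\gamma|\le|\hat w|$. Write $\alpha[G](x)=\langle\alpha,G^x\rangle$, and similarly for $\beta$ and $\gamma$. Plancherel's theorem and Lemma 7 (ii) give
$$|\alpha[G]|,\ |\beta[G]|,\ |\gamma[G]|\le2\|q\|\,\|G^x\|.\tag{15}$$

By Lemma 7 (i),
$$\partial_x\alpha=2\bar q\gamma,\qquad\partial_x\beta=2D\beta-2q\gamma,\qquad\partial_x\gamma=D\gamma-q\alpha+\bar q\beta.$$
At $s=0$ we have $\beta=0$ and $\gamma=q$. Integration by parts then yields
$$\begin{aligned}\alpha[G]'&=\alpha[G']+2\bar q\gamma[G],\\ \beta[G]'&=-\beta[G']-2q\gamma[G],\\ \gamma[G]'&=-q\bar G-q\alpha[G]+\bar q\beta[G].\end{aligned}\tag{16}$$
By (3), (13) and (16),
$$\mathcal KG=\overline{\alpha[G]}-\beta[G],\qquad(\mathcal KG)'=\overline{\alpha[G']}+\beta[G']+4q\operatorname{Re}\gamma[G].\tag{17}$$

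*Property 3.* Since $\int\|G^x\|^2dx\le\|G\|_X^2$, formulas (15) and (17) give
$$\|d\Phi(F)G\|\le(1+4\|q\|)\|G\|_X,$$
$$\|(d\Phi(F)G)'\|\le(1+4\|q\|)\|G'\|_X+8\|q\|^2\|G\|.$$
Apply these bounds along $q_\sigma=\Phi(F+\sigma G)$, $0\le\sigma\le1$. The first bound and Gronwall's lemma give $\|q_\sigma\|\le C(M)$. Integrating both bounds in $\sigma$ proves #3.

*Property 4.* Put $q_\sigma=q+\sigma h$ and $G=\partial_\sigma\Phi^{-1}(q_\sigma)$. Then $G\in\mathcal S_+$ and $G+\mathcal KG=h$, where $\mathcal K$ is taken at $\Phi^{-1}(q_\sigma)$. By Step 2 of B.1, $G$ vanishes on $[R,\infty)$.

Differentiate (17) once more by means of (16). With (15), this gives
$$|(\mathcal KG)^{(j)}(x)|\le C(M,h)\big(1+|q_\sigma'(x)|\big)\|G\|_{H^2(x,\infty)}\qquad(j=0,1,2).$$
Hence $N(x)=\|G\|^2_{H^2(x,\infty)}$ satisfies $N(R)=0$ and
$$-N'\le2\big(|h|^2+|h'|^2+|h''|^2\big)+C(M,h)\big(1+|q_\sigma'|^2\big)N.$$
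Gronwall's lemma gives $N(0)\le C(M,R,h)$, uniformly for $0\le\sigma\le1$. Integration in $\sigma$ proves #4, and completes the proof of Theorem 4. $\square$
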